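# The stability limit of linear equivalence in recurrent networks with nonzero mean activities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The connected covariance of a large random recurrent network with nonzero mean activities is predicted to equal that of a noise-driven linear network with the same couplings and site-specific responses. The prediction treats these responses as independent of the couplings, which would make the linear network stable whenever its effective coupling strength $g_{\rm eff}$ is below 1. For Gaussian couplings and bounded, smooth site functions, we prove that the dependence adds at most one outlying eigenvalue, and we compute it. The linear network is always stable when $g_{\rm eff}<1/\sqrt3$, and this constant is optimal. With $g_{\rm eff}$ arbitrarily close to any value in $[1/\sqrt3,1]$, we construct noisy discrete-time networks that settle into a stationary state and keep it for all times subexponential in the size $N$, although their linear equivalents are unstable. Every stable linear network with the same couplings, independent noise, and bounded filters of bounded length misses their covariance by order $\sqrt N$ in Frobenius norm. The predicted error is of order one.

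## I. Introduction

Random recurrent networks are a standard model of irregular neural activity [1]. Their covariance matrix is explicit for linear units, so it is useful to know when a nonlinear network can be traded for a linear one. Shen and Hu [2] proposed such a linear equivalence. Clark [3] derived it by a cavity method, and Wakhloo [4] by diagrams.

Clark also extended it to nonzero mean activities, which arise whenever firing rates are nonnegative (Sec. VII and Appendix H of [3]). Each linear unit then has its own response, set by its mean input and hence by the couplings. The extension assumes that this dependence can be ignored and that the resulting resolvent is bounded. We determine when the resolvent is bounded and the linear network stable, and we show that linear equivalence can fail at leading order.

The rest of **Sec. I** gives the model and the results. **Section II** describes the couplings as seen from a mean-field solution. **Section III** derives the outlier and the threshold $1/\sqrt3$. **Section IV** constructs the counterexample, and **Sec. V** proves the lower bound. **Section VI** discusses earlier work and limitations. The two longer proofs are in the appendices.

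### A. Model and notation

The activities obey $\phi_i=\mathcal T[(J\phi)_i+b_i+\xi_i]$ for a causal functional $\mathcal T$. The couplings $J_{ij}$ are i.i.d. $\mathcal N(0,g^2/N)$. The biases $b_i$ and drives $\xi_i$ are i.i.d. across sites and independent of $J$.

Single-site mean-field theory assigns to a unit with mean input $h$ a mean activity $M(h)$ and a response $S(\omega|h)$, with $S(0|h)=M'(h)$. The predictions of [3] for the temporal means and the connected covariance are

$$\bar\phi=M(\bar h),\qquad \bar h=J\bar\phi+b,\tag{1}$$

$$\bar C(\omega)=(I-D(\omega)J)^{-1}D^\Delta(\omega)(I-D(\omega)J)^{-\dagger}.\tag{2}$$

Here $D(\omega)=\operatorname{diag}S(\omega|\bar h_i)$, and $D^\Delta$ is a diagonal noise spectrum. The *linear-equivalent network* has responses $D(\omega)$. It is *stable* if $I-D(\omega)J$ is invertible for $\operatorname{Im}\omega\le0$.

We write $\langle u,w\rangle=N^{-1}\sum_i u_iw_i$, $\|u\|^2=N^{-1}\sum_i|u_i|^2$, and $\operatorname{tr}=N^{-1}\operatorname{Tr}$. For a diagonal matrix, $\|D\|$ is this norm of its diagonal. The Frobenius norm $\|\cdot\|_F$ is unnormalized. "With high probability" (whp) and $o(1)$ refer to $N\to\infty$.

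We assume that $M$, $M'$ and $M''$ are bounded, and that $q>0$ solves

$$q=g^2\,\mathbb E M(h)^2,\qquad h=Y+b_1,\qquad Y\sim\mathcal N(0,q)\text{ independent of }b_1.$$

A *regular solution* is a sequence of random vectors $\bar\phi$, with arbitrary dependence on $J$ and $b$, such that:

- $\|\bar\phi-M(\bar h)\|\to0$ and $g^2\|\bar\phi\|^2\to q$ in probability;
- $g\|M'(\bar h)\|$ is whp below a constant smaller than 1.

Appendix H of [3] attributes these properties to the temporal means. For a function $S$, define

$$\rho_S^2=g^2\,\mathbb E|S(h)|^2,\qquad \lambda_S=\frac{g^2}{q}\,\mathbb E[Y M(h)S(h)].\tag{3}$$

If the responses were independent of $J$, the spectrum would be a disk of radius $\rho_S$ [5].

### B. Results

> **Theorem 1 (The outlier).** Fix a regular solution, a bounded Lipschitz function $S:\mathbb R\to\mathbb C$, and constants $K\ge\sup|S|$ and $\varepsilon>0$. There are $\delta,C>0$ such that, whp, every diagonal $D'$ with $\|D'\|_{\rm op}\le K$ and $\|D'-\operatorname{diag}S(\bar h)\|\le\delta$ has the following properties.
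>
> (a) $\|(z-D'J)^{-1}\|_{\rm op}\le C$ whenever $|z|\ge\rho_S+\varepsilon$ and $|z-\lambda_S|\ge\varepsilon$.
>
> (b) If $|\lambda_S|\ge\rho_S+2\varepsilon$, exactly one eigenvalue of $D'J$ lies within $\varepsilon$ of $\lambda_S$.

Suppose next that $S(\omega|h)$ is the transform of a causal kernel $S(\tau|h)$, with $\sup_h(|S|+|\partial_hS|)$ integrable in $\tau$ (summable, in discrete time). Let $\rho(\omega)$ and $\lambda(\omega)$ be the quantities (3) for $S(\omega|\cdot)$, and put $g_{\rm eff}=\sup_{\omega\in\mathbb R}\rho(\omega)$.

> **Theorem 2 (Stability criterion).** Fix a regular solution and suppose $g_{\rm eff}<1$.
>
> (a) If $\lambda(\omega)\ne1$ for all real $\omega$, the resolvent in (2) is whp bounded uniformly in $\omega$. If $\lambda(\omega_0)=1$ for a real $\omega_0$, its norm at $\omega_0$ diverges in probability.
>
> (b) The linear-equivalent network is whp stable if $\lambda(\omega)\neq1$ on $\operatorname{Im}\omega\le0$. It is whp unstable if $\lambda(\omega)=1$ somewhere in $\operatorname{Im}\omega<0$.
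>
> (c) If $g_{\rm eff}<1/\sqrt3$, then whp it is stable and its resolvent is bounded.

The counterexample is a rate network whose units also sense changes in their input:

$$x_{t+1}=J\phi_t+\sigma\xi_{t+1},\qquad \phi_t=F(x_t)+\kappa\sigma^2\cos\frac{x_t-x_{t-1}}{\sigma}.\tag{4}$$

The drive is standard Gaussian white noise, and there are no biases. Let $Z\sim\mathcal N(0,1)$ and $V(q)=\mathbb EF(\sqrt qZ)^2/\mathbb EF(Z)^2$. Call $F$ *admissible* if it is positive and smooth, it and each of its derivatives are bounded, and

$$V'(1)=1,\qquad V''(1)\ne0,\qquad \rho_0^2:=\mathbb EF'(Z)^2/\mathbb EF(Z)^2<1.$$

Suitable logistic sigmoids are admissible, and the attainable $\rho_0$ are dense in $[1/\sqrt3,1]$ (Sec. IV).

> **Theorem 3 (Counterexample and lower bound).** Fix an admissible $F$, then $\kappa$ sufficiently large, then $\sigma>0$ sufficiently small. Let $x_0=x_{-1}$ have i.i.d. centered Gaussian entries of variance $1-\sigma^{3/2}\operatorname{sign}V''(1)$. Take time averages over $1\le t\le T_N$, where $T_N/N\to\infty$ and $\log T_N=o(N)$. There is a closed interval of $g$, of positive length and independent of $N$, on which the following hold.
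>
> (a) The network follows a stationary single-site solution with $g_{\rm eff}=\rho_0+O(\sigma^2)$. For each $\tau$, $\langle\phi_{t+\tau},\phi_t\rangle$ converges in probability to its single-site value, uniformly over $\sqrt N\le t\le T_N$. The temporal means form a regular solution.
>
> (b) At one endpoint $\lambda(0)=1$, so the resolvent in (2) is unbounded. Elsewhere $\lambda(0)>1$, and the linear-equivalent network is whp unstable.
>
> (c) Suppose $\lambda(0)>1$ and fix an integer $K\ge2$. Consider all stable linear networks
> $$\phi'_{i,t}=\sum_{j=1}^K d_{ij}\,(J\phi'_{t-j})_i+\Delta_{i,t},\qquad |d_{ij}|\le K,\tag{5}$$
> with stationary finite-variance noises $\Delta_i$ that are independent across sites. There is $c>0$ such that, whp, every one of them satisfies
> $$\max_{0\le\tau\le2K}\|C(\tau)-C'(\tau)\|_F\ge c\sqrt N,$$
> where $C$ and $C'$ are the connected covariances of (4) and (5).

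The filters and noise spectra in (5) may be fitted to $J$ and to the recording. Theorems 2(c) and 3 together show that $1/\sqrt3$ cannot be increased.

## II. The couplings seen from a solution

Because the responses depend on $J$, we need estimates that hold for all diagonal matrices at once. A *word* is a product of diagonal matrices and $n$ factors $J$ or $J^T$. Its *planar value* is a sum over the noncrossing pairings that match each $J$ with a $J^T$. Draw a pairing as chords of a disk. It contributes $g^n$ times one factor for each region, namely the normalized trace of the product of the diagonal matrices bordering that region [6].

**Lemma 4.** Fix $n$, $K$ and $\varepsilon>0$. For large $N$, with probability at least $1-e^{-N/3}$, we have $\|J\|_{\rm op}\le3g$, and every word with at most $n$ coupling factors and diagonal entries bounded by $K$ has normalized trace within $\varepsilon$ of its planar value.

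*Proof.* The norm bound fails with probability at most $e^{-N/2}$. For fixed diagonals, Wick's formula gives the planar value as the expectation, up to $O(1/N)$. On the convex set $\|J\|_{\rm op}\le3g$, the normalized trace is $CN^{-1/2}$-Lipschitz in Frobenius norm. Its Lipschitz extension therefore deviates by $\varepsilon/3$ with probability at most $Ce^{-cN^2}$. A sup-norm net of the diagonals has only $e^{CN}$ points. ∎

In particular, words with unequal numbers of $J$ and $J^T$ have normalized trace $o(1)$. For *chains* $U=D_0JD_1\cdots JD_p$ and $U'=D_0'JD_1'\cdots JD'_{p'}$,

$$\operatorname{tr}(UU'^T)=\delta_{pp'}\,g^{2p}\prod_{j=0}^p\operatorname{tr}(D_jD'_j)+o(1).\tag{6}$$

The next statement, proved in Appendix A, reduces the dependence between a solution and $J$ to a rank-one term.

> **Proposition 5.** Fix a regular solution, a bounded Lipschitz $S$, and $r>\rho_S$. There is $C$ such that, for every $\alpha>0$ and some $\gamma>0$ depending on $\alpha$, whp there exist a vector $y$ and a matrix $\tilde J$ with $\|\tilde J\|_{\rm op}\le3g$ as follows.
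>
> Put $m=M(y+b)$ and $D=\operatorname{diag}S(y+b)$. Let $\mathcal U$ consist of $m$, $Dm$, $Dy$, all $\varphi(y)$ with $|\varphi|,|\varphi'|\le1$, and all unit vectors supported on at most $\gamma N$ sites. Write $[w]=\sup_{u\in\mathcal U}|\langle u,w\rangle|$. Then:
>
> (i) $\|y-J\bar\phi\|=o(1)$, and $J=J^\circ+o(1)$ in operator norm, where
> $$J^\circ=\tilde J+\frac{g^2}{q}(y-\tilde Jm)\langle m,\cdot\rangle.\tag{7}$$
>
> (ii) $\|(\tilde JD)^j\|_{\rm op}\le Cr^j$ for all $j\ge0$.
>
> (iii) $[(\tilde JD)^j\tilde Ju]\le\alpha r^j$ for all $j\ge0$ and $u\in\mathcal U$.
>
> (iv) $|(g^2/q)\langle Dm,y\rangle-\lambda_S|\le\alpha$, and the restriction of $y$ to any $\gamma N$ sites has norm at most $\alpha$.

## III. Derivation of the outlier and the threshold

**Proof of Theorem 1.** Apply Proposition 5 with $r=\rho_S+\varepsilon/2$. Constants below do not depend on $\alpha$. For $|z|\ge\rho_S+\varepsilon$, expand $R=(z-\tilde JD)^{-1}\tilde J$ in its Neumann series. This gives $\|R\|_{\rm op}\le C$, and $[Ru]\le C\alpha$ for $u\in\mathcal U$.

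Take $\delta=\alpha\sqrt\gamma/2$. Then $D'=D+E+E'$, where $E$ is supported on at most $\gamma N$ sites, $\|E\|_{\rm op}\le2K$, and $\|E'\|_{\rm op}\le\alpha$.

Suppose $(z-JD')u=f$ with $\|u\|=1$. Put

$$a=(g^2/q)\langle m,D'u\rangle,\qquad w=u-ay/z,\qquad \epsilon=\alpha+\|f\|.$$

By (7),

$$w=R\,(aDy/z-am+Eu)+O(\epsilon).$$

The bracket is a bounded combination of elements of $\mathcal U$, so $[w]\le C\epsilon$. Property (iv) then gives $\|Eu\|\le C\epsilon$. Substituting $u=w+ay/z$ into the definition of $a$ gives $a=\lambda_Sa/z+O(\epsilon)$.

If $|z-\lambda_S|\ge\varepsilon$, it follows that $|a|\le C\epsilon$, then $\|w\|\le C\epsilon$, and finally $1\le C\epsilon$. For small $\alpha$, this bounds $\|f\|$ from below. Part (a) follows from $(z-D'J)^{-1}=z^{-1}\{I+D'(z-JD')^{-1}J\}$.

For (b), the rank-one determinant formula gives

$$\frac{\det(z-J^\circ D)}{\det(z-\tilde JD)}=1-\frac{g^2}{q}\Big\langle Dm,\frac{y+RDy}{z}-Rm\Big\rangle=1-\frac{\lambda_S}{z}+O(\alpha).$$

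By Rouché's theorem, this has one zero in $|z-\lambda_S|<\varepsilon$. Deform $(J^\circ,D)$ linearly into $(J,D')$. The estimate for (a) holds along the deformation, so no eigenvalue crosses the boundary circle. ∎

**Proof of Theorem 2.** The maximum principle gives $\rho(\omega)\le g_{\rm eff}$ on $\operatorname{Im}\omega\le0$. There the functions $S(\omega|\cdot)$ are uniformly bounded and uniformly Lipschitz, and the empirical law of $\bar h$ is tight. Finitely many neighborhoods from Theorem 1 therefore cover all the matrices $D(\omega)$. Also $\lambda(\omega)\to0$ at infinity (within a period strip, in discrete time). Theorem 1(a) at $z=1$ now gives the positive statements in (a) and (b).

If $\lambda(\omega_0)=1$, Theorem 1(b) gives a simple eigenvalue of $D(\omega)J$ that converges to $\lambda(\omega)$ uniformly near $\omega_0$. For real $\omega_0$, the resolvent therefore diverges. For $\operatorname{Im}\omega_0<0$, the eigenvalue is analytic in $\omega$, and Hurwitz's theorem makes it equal to 1 at a nearby frequency.

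For (c), Gaussian integration by parts gives

$$\mathbb E[Y^2M^2]=q\,\mathbb EM^2+2q\,\mathbb E[YMM']=\frac{q^2}{g^2}\,\big(1+2\lambda(0)\big).$$

Cauchy–Schwarz in (3) then yields

$$|\lambda(\omega)|^2\le\rho(\omega)^2\,\big(1+2\lambda(0)\big).\tag{8}$$

Let $3g_{\rm eff}^2<1$. If $\lambda(0)\ge1$, then (8) gives $\lambda(0)^2<\lambda(0)$, which is impossible. Hence $\lambda(0)<1$, and (8) gives $|\lambda(\omega)|<1$ throughout the lower half-plane. ∎

## IV. A stable network beyond the threshold

The outlier describes a rescaling of all mean inputs, with the fluctuations held fixed. In the network (4), larger mean inputs raise the gains and thus the fluctuations. Larger fluctuations lower the average of the cosine. This negative feedback has no counterpart in the linear-equivalent network.

**Admissible nonlinearities.** Choose a quadratic $Q$ such that $e^{2Q}$ times the standard Gaussian density is proportional to the $\mathcal N(\mu,s)$ density, where $\mu^2+s=3$. For $F=e^Q$, Gaussian integration gives

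$$V'(1)=1,\qquad V''(1)=3-\mu^4/2,\qquad \rho_0^2=(1+1/s)/4.$$

Take $s\in(1/3,3]$ with $\mu^4\ne6$, and replace $e^Q$ by $(1+e^{\vartheta-Q})^{-1}$. The three quantities converge to the values above as $\vartheta\to\infty$. Since $qV'/V$ has nonzero derivative at $q=1$, a slight rescaling of $x$ restores $V'(1)=1$. This gives admissible functions with $\rho_0$ dense in $[1/\sqrt3,1]$. The case $s=1$ is the logistic sigmoid.

Fix an admissible $F$ and $r\in(\rho_0,1)$. With $F$ and $F'$ evaluated at $Z$, set

$$g_0^2=\frac1{\mathbb EF^2},\qquad v=\frac1{1-\rho_0^2},\qquad \nu=\frac{vg_0^2}{2}\,\mathbb E[F'^2(Z^2-1)],$$

$$k=\nu v\,\big\{2g_0^2\kappa e^{-v}\,\mathbb EF-(1-\rho_0^2)\big\}.\tag{9}$$

The condition $V'(1)=1$ reads $g_0^2\mathbb E[ZFF']=1$. Cauchy–Schwarz gives $g_0^2\mathbb E[Z^2F'^2]\ge1$, so $\nu\ge1/2$. We fix $\kappa$ large enough that $k>0$. In this section and Appendix B, $C$ and $O(\cdot)$ are uniform in small $\sigma$, while $C_\sigma$ may depend on $\sigma$.

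**Single-site moments.** Give one unit the input $x_t=y_t+\sigma\zeta_t$, where $\zeta$ is centered Gaussian with bounded covariance $\Sigma$. Put $\theta_t=(y_t-y_{t-1})/\sigma$. Then

$$\mathbb E\phi_t=\mathbb EF(y_t+\sigma\zeta_t)+\kappa\sigma^2e^{-\operatorname{Var}(\zeta_t-\zeta_{t-1})/2}\cos\theta_t,\tag{10}$$

$$\sigma^{-2}\operatorname{Cov}(\phi_t,\phi_s)=F'(y_t)F'(y_s)\Sigma_{ts}+\sigma H.\tag{11}$$

The function $H$ depends on $y_t,y_s,\theta_t,\theta_s$, on the covariances of the pairs $(\zeta_t,\zeta_{t-1})$ and $(\zeta_s,\zeta_{s-1})$, and on their cross covariance $\Sigma^\times$. It has the following property.

**(H)** The derivatives of $H$ in $\Sigma^\times$ are $O(1)$. Both $H$ and its derivatives in the other arguments are $O(|\Sigma^\times|)$.

Indeed, $\phi_t=F(y_t)+\sigma F'(y_t)\zeta_t+\sigma^2R_t$, and each derivative of $R_t$ in $(y_t,\theta_t,\zeta_t,\zeta_{t-1})$ is $O(1+\zeta_t^2)$. Derivatives in a covariance are averages of second derivatives in $\zeta$, and $H$ vanishes at $\Sigma^\times=0$.

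**The stationary solution.** Fix $q$ near 1, and set all $y_t=\sqrt qZ$. Given a stationary kernel $\Sigma(\tau)$, define $M$ by (10), and define $g$ by $g^2\mathbb EM^2=q$. Map $\Sigma$ to $\delta_{\tau0}$ plus $g^2$ times the average of (11).

By (H), this map is a sup-norm contraction with factor $r^2+C\sigma$. For suitable $C_0,C_1$, it preserves the covariance kernels obeying

$$|\Sigma(\tau)|\le C_0(C_1\sigma)^{|\tau|}.\tag{12}$$

Its fixed point $\Sigma_\star$ is a stationary single-site solution, continuous in $q$.

At this solution, the derivative of the cosine term averages to zero. Hence $S(\omega|h)=e^{-i\omega}M'(h)$ and $\lambda(\omega)=e^{-i\omega}\lambda$, where $\lambda=qV'(q)/V(q)+O(\sigma^2)$. Since $V''(1)\neq0$, there is an interval of values $q=1+O(\sigma^2)$ on which

$$1\le\lambda\le1+k\sigma^2/2,\tag{13}$$

with $\lambda=1$ only at one endpoint. On this interval, $\Sigma_\star(0)=v+O(\sigma)$ and $g_{\rm eff}=\rho_0+O(\sigma^2)$.

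**The finite network.** Its state is $X_t=(x_t,x_{t-1})$. For fixed $J$ and $X_0$, average over the drive to define

$$y_t=\mathbb Ex_t,\qquad m_t=\mathbb E\phi_t,\qquad \Sigma_{ts}=\sigma^{-2}\operatorname{tr}\operatorname{Cov}(x_t,x_s).$$

Appendix B proves the following.

> **Proposition 6.** Assume (13), and draw the initial state as in Theorem 3. There are constants $T',c>0$ and, whp, a regular solution $m$ and a set of *good* states with these properties.
>
> (i) The initial state is good. From any good state, the state $T'$ steps later is good with probability at least $1-e^{-cN}$.
>
> (ii) The empirical law of $y=Jm$ converges to $\mathcal N(0,q)$. Uniformly over good $X_0$, as $N\to\infty$ and then $t\to\infty$, we have $\|y_t-y\|\to0$, $\|m_t-m\|\to0$, and $\Sigma_{t,t-\tau}\to\Sigma_\star(\tau)$.
>
> (iii) Over any fixed horizon and from any $X_0$, expectations of smooth single-site functions with bounded derivatives agree with those for the Gaussian input $y_{i,t}+\sigma\zeta_t$. The absolute error, averaged over sites, is $o(1)$. Site averages of such functions concentrate exponentially in $N$.

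**Proof of Theorem 3(a,b).** Whp, all states at multiples of $T'$ up to $T_N$ are good. Fix a large $T''$. For each $t$, condition on the last such state at or before time $t-T''$. Properties (ii) and (iii), with a union bound, give the uniform convergence of $\langle\phi_{t+\tau},\phi_t\rangle$.

The deviations of $\phi_t$ from these conditional means are uncorrelated at time separations above a constant. Hence $\|\bar\phi-m\|\to0$ on letting $T''\to\infty$. This proves (a), and Theorem 2 gives (b).

Finally, the same initial law leads to each $q$ in (13), so distinct values of $q$ have distinct $g$. By continuity, these values of $g$ fill an interval. ∎

## V. Lower bound for stable linear networks

We prove Theorem 3(c) by showing that the covariance determines the filters accurately enough to force the outlier.

Let $D=\operatorname{diag}M'(y)$, $D'_j=\operatorname{diag}(d_{ij})_i$, and $E_j=\delta_{j1}D-D'_j$. Let $\Gamma$ be $JJ^T$ with its diagonal removed. For any activity process, define

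$$\psi_t=\sum_{j=1}^KE_j\Big(\phi_{t+j}-\sum_{l=1}^KD'_lJ\phi_{t+j-l}\Big),\qquad \mathcal S=\operatorname{tr}\{\Gamma\operatorname{Cov}(\psi_t)\}.$$

For the linear network (5), the coordinates of $\psi_t$ are independent, so $\mathcal S=0$. The statistic is linear in the lagged covariances, with coefficients of bounded operator norm. Its time-averaged value for (4) therefore satisfies

$$|\mathcal S|\le CN^{-1/2}\max_{0\le\tau\le2K}\|C(\tau)-C'(\tau)\|_F+o(1).\tag{14}$$

**Reduction to conditional covariances.** Condition as in the preceding proof. The products $\phi_{t+j}\phi_{t+l}^T$ differ from their conditional expectations by matrices of Frobenius norm $O(N)$, which are uncorrelated at large separations. Their time average has mean squared norm $O(N^2/T_N)=o(N)$.

The conditional means are close to $m$, so their variation contributes little in normalized trace norm. It is thus enough to evaluate $\mathcal S$ at a fixed time, long after a good state. All estimates here and below are uniform over the filters.

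**Evaluation.** For functions of the Gaussian drive,

$$\operatorname{Cov}(A,B)=\int_0^1\mathbb E\big[\nabla A(\xi)\,\nabla B(\xi^u)^T\big]\,du,\qquad \xi^u=u\xi+\sqrt{1-u^2}\,\xi',\tag{15}$$

where $\xi'$ is an independent copy [7]. The chain rule gives

$$\nabla\psi_t=\sum_sG_sJ\,\nabla\phi_{t+s}+(\text{diagonal blocks}),$$

with diagonal $G_s$. By Proposition 6, the mean derivatives of $\phi_t$ in $x_t$ and $x_{t-1}$ approach $D$ and $0$. Hence $\operatorname{tr}G_s$ concentrates near

$$\beta_s=\sum_{j-l=s}\operatorname{tr}(E_jE_l).$$

Since $\Gamma=JJ^T-g^2I+o(1)$, Lemma 4 gives, for chains $U,U'$,

$$\operatorname{tr}(\Gamma\,GJUU'^TJ^TG')=g^4\operatorname{tr}G\,\operatorname{tr}G'\,\operatorname{tr}(UU'^T)+o(1).$$

To see this, note that there are two noncrossing pairings when the chains have equal length, and none otherwise. The one that pairs the two factors of $JJ^T$ cancels against $-g^2I$. The other gives the right side.

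Terms containing a diagonal block are unbalanced or vanish exactly. Thus, up to an error that vanishes as $N\to\infty$ and then $T''\to\infty$,

$$\mathcal S=g^2\sigma^2\sum_{s,s'}\beta_s\beta_{s'}\{\Sigma_\star(s-s')-\delta_{ss'}\}.$$

The kernel in braces has diagonal $v-1+O(\sigma)$, with $v>1$. Its off-diagonal row sums are $O(\sigma)$ by (12). Consequently,

$$\mathcal S\ge c\,\beta_0^2-o(1)=c\Big(\sum_j\|E_j\|^2\Big)^2-o(1).\tag{16}$$

**Instability.** If the covariance error divided by $\sqrt N$ is small enough, (14) and (16) make every $\|E_j\|$ as small as we wish. For $|z|\ge1$ and $0\le u\le1$, the matrices

$$D_u(z)=(1-u)D+u\sum_jz^{1-j}D'_j$$

are then covered by Theorem 1.

Choose a small circle about $\lambda$, lying in $|z|>1$. On it, $\det(z-D_u(z)J)$ never vanishes. There is one zero inside at $u=0$, and hence one at $u=1$. This zero is a growing mode of (5), contradicting stability. ∎

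## VI. Discussion

**Relation to Clark.** The derivation in [3] predicts a Frobenius error $O(1)$, assuming a bounded resolvent. Theorem 2 proves that assumption for regular solutions when $\lambda(\omega)$ avoids 1, and disproves it otherwise. Stability requires more than the condition $g_{\rm eff}<1$ obtained there. For rate units with $S(\omega|h)=M'(h)/(1+i\omega)$, the extra condition is $g^2\mathbb E[M'^2+MM'']<1$.

When $\lambda>1$ in our example, (2) is still bounded at real frequencies. We do not claim that it is inaccurate as a formula. What fails is the existence of a stable linear network of the form (5) with the observed covariance. The zero-mean results of [2–4] are unaffected.

**Relation to other work.** Isolated eigenvalues associated with order parameters are familiar from Plefka's analysis of the TAP equations [8] and from Jacobians at fixed points of recurrent networks [9]. Tao [10] treated outliers of i.i.d. matrices under deterministic low-rank perturbations. The new points here are the sharp bound on the outlier, its persistence under arbitrary small refitting of the responses, and its instability in a network that is itself stable.

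Appendix A adapts the idea of comparison with a planted model by a first-moment count of approximate solutions, used for example in [11]. The Gaussian recursion in Appendix B parallels that of Mézard and Sakellariou [12] for asymmetric Ising dynamics. Quantitative quenched mean-field limits for asymmetric Langevin dynamics are proved in [13].

**Limitations.** Theorem 3 covers subexponential recordings. It makes no claim about $T\to\infty$ at fixed $N$, where rare fluctuations may select another state. The interval of $g$ is narrow and lies near a fold of the mean-field equation. The example uses a unit with memory, and we do not claim that the models simulated in [3] are unstable. Below the threshold, we prove stability and the resolvent bound, but not the predicted $O(1)$ error.

## Appendix A: Proof of Proposition 5

### 1. Approximate solutions occupy volume

Let $\mathsf p_\epsilon$ be the centered Gaussian density with variance $\epsilon^2$ per real coordinate. Let $\psi$ act coordinatewise on $\mathbb R^N$, with first and second derivatives bounded by $K$. We also allow $\psi$ to be a complex diagonal matrix, bounded by $K$, acting on $\mathbb C^N$.

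**Lemma 7.** Fix $K$, $r<1$ and $a>0$. For all sufficiently small $\epsilon$, the following holds for large $N$ with probability at least $1-e^{-N/3}$. Every pair $\psi,y$ with $\|y-J\psi(y)\|\le\epsilon^2$ and $g\|\psi'(y)\|\le r$ satisfies

$$\int_{\|y'-y\|\le\sqrt\epsilon}\mathsf p_\epsilon\big(y'-J\psi(y')\big)\,dy'\ge e^{-aN}.$$

*Proof.* Put $A=J\operatorname{diag}\psi'(y)$, $B(z)=\sum_{j<n}(zA)^j$, and $B=B(1)$. Fix $\beta>0$. Since $\det B(0)=1$, Jensen's formula gives a point on $|z|=1$ at which

$$\operatorname{tr}\log\big(B(z)B(z)^\dagger+\beta^2\big)\ge0.$$

Balanced words do not depend on the phase of $z$, and unbalanced ones have normalized trace $o(1)$ by Lemma 4. Approximating the logarithm by a polynomial therefore gives $\operatorname{tr}\log(BB^\dagger+\beta^2)\ge-o(1)$.

Sample $y'=y+\epsilon(B\zeta+\beta\zeta')$, with $\zeta,\zeta'$ independent standard Gaussian vectors. The coordinates of $y'-y$ have fourth moments $O_n(\epsilon^4)$. With probability at least $0.9$, Taylor's formula gives

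$$y'-J\psi(y')=\epsilon\{\zeta-A^n\zeta+\beta(I-A)\zeta'\}+O_n(\epsilon^2).$$

By (6), $\mathbb E\|A^n\zeta\|^2\le2r^{2n}+o(1)$. Choose $n$ large, $\beta$ small, and then $\epsilon$ small. Write $dN$ for the real dimension. With probability at least $1/2$, all of the following hold:

- $\|y'-y\|\le\sqrt\epsilon$;
- the integrand is at least $(2\pi e\epsilon^2)^{-dN/2}e^{-aN/3}$;
- the sampling density is at most $(2\pi e\epsilon^2)^{-dN/2}e^{aN/3}$.

Integrating the ratio of the last two proves the lemma. ∎

### 2. Independent responses

Let $D$ be a deterministic, bounded, complex diagonal matrix with $g\|D\|\le r<1$. We claim that $\|(I-JD)^{-1}\|_{\rm op}\le C$ except with probability $e^{-cN}$.

If a unit vector has $\|w-JDw\|\le\epsilon^2$, Lemma 7 gives

$$\mathcal Z:=\int_{1/2\le\|w\|\le2}\mathsf p_\epsilon(w-JDw)\,dw\ge e^{-aN}.$$

Identify $\mathbb C$ with $\mathbb R^2$. Averaging the integrand over $J$ gives the density at $w$ of $N$ independent $\mathcal N(0,\Omega(w))$ points. Here $\Omega(w)\succeq\epsilon^2I$ and $\operatorname{Tr}\Omega(w)=2\epsilon^2+g^2\|Dw\|^2$.

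Divide the range of $\Omega(w)$ into polynomially many cells of diameter $1/N$. Freezing $\Omega$ within a cell changes the density by a bounded factor. Put $s=\operatorname{Tr}\Omega$. For small $\epsilon$, membership in the cell and $\|w\|\ge1/2$ force either

$$\|w\|^2\ge2s\qquad\text{or}\qquad g^2\|Dw\|^2\ge(1+r^2)s/2.$$

Under the frozen law, these quantities have means $s$ and at most $r^2s$. Bernstein's inequality bounds both probabilities by $e^{-c_1N}$, with $c_1$ independent of $\epsilon$. Taking $a=c_1/2$ and applying Markov's inequality proves the claim.

Now let $D$ be any bounded diagonal matrix with $g\|D\|\le r_0<r_1$. Apply the claim to $zD$ on a fine net of the disk $|z|\le1/r_1$. The resolvent is then bounded on the whole disk, and Cauchy's estimate gives, with exponentially high probability,

$$\|(JD)^j\|_{\rm op}\le Cr_1^j\qquad(j\ge0).\tag{A1}$$

### 3. The planted model

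Sample $b$, $y\sim\mathcal N(0,qI)$, and a copy $\tilde J$ of $J$ independently. Let $\mathcal A$ be the event that $\|\tilde J\|_{\rm op}\le3g$ and (ii)–(iv) hold. We show that $\mathbb P(\mathcal A^c)\le e^{-a_0N}$ for some $a_0\in(0,1/3)$.

Property (ii) follows from (A1) with $\rho_S<r_1<r$. Property (iv) follows from concentration of independent sums and a union bound over sets of $\gamma N$ sites.

For (iii), (A1) handles all $j$ above a constant. For each remaining $j$, consider $\mathbb E[(\tilde JD)^j\tilde J]$ with $y$ and $b$ fixed. This matrix is diagonal, by invariance under conjugation with sign matrices. Its entries are $O(1/N)$, because a closed directed walk of length $j+1$ that repeats every edge visits at most $(j+1)/2$ vertices.

For fixed $u,u'\in\mathcal U$, the form $\langle u',(\tilde JD)^j\tilde Ju\rangle$ is Lipschitz on $\|\tilde J\|_{\rm op}\le3g$. It therefore exceeds $\alpha r^j/2$ in modulus with probability at most $e^{-c(\alpha)N}$. When $\|y\|$ is bounded, $\mathcal U$ has a sufficiently fine net of size $\exp\{C_\alpha(1+N\gamma\log(e/\gamma))\}$. A union bound succeeds for small $\gamma$.

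### 4. Transfer to a regular solution

Call $(J,y)$ *bad* if there is no $\tilde J$ with $(b,y,\tilde J)\in\mathcal A$ and $\|J-J^\circ\|_{\rm op}\le\epsilon^{1/3}$. With $m=M(y+b)$, let $\mathcal Z$ be the integral of $\mathsf p_\epsilon(y-Jm)$ over the bad $y$ that satisfy

$$\|y\|\le C,\qquad \big|g^2\|m\|^2-q\big|\le C\sqrt\epsilon.$$

The average of this weight over $J$ is the Gaussian density at $y$ with variance $\epsilon^2+g^2\|m\|^2$. It is at most $e^{C\sqrt\epsilon N}$ times the $\mathcal N(0,qI)$ density.

Weighting the law of $J$ amounts to conditioning on $Jm+\epsilon\zeta=y$. By Gaussian regression, the weighted law is that of

$$\tilde J+\frac{g^2(y-\tilde Jm-\epsilon\zeta)\langle m,\cdot\rangle}{\epsilon^2+g^2\|m\|^2}.$$

This lies within $C\sqrt\epsilon$ of $J^\circ$ unless $\|\tilde J\|_{\rm op}>3g$ or $\|\zeta\|>2$. Hence $\mathbb E\mathcal Z\le3e^{(C\sqrt\epsilon-a_0)N}$.

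If every $y$ within $\sqrt\epsilon$ of $J\bar\phi$ were bad, Lemma 7 would give $\mathcal Z\ge e^{-a_0N/2}$. Markov's inequality excludes this whp for each small $\epsilon$. Letting $\epsilon\to0$ slowly proves (i). ∎

## Appendix B: Proof of Proposition 6

### 1. Moments from an arbitrary state

Fix a horizon, and work on the event of Lemma 4. The trajectory is Lipschitz in the drive and in $X_0$, with constants independent of $N$. This gives the concentration statement in (iii).

Each block $\partial x_t/\partial\xi_s$ is a multiple of $I$ or a finite sum of chains starting with $J$. For two such chains, (6) gives

$$\operatorname{tr}(D_0UU'^T)=\operatorname{tr}D_0\,\operatorname{tr}(UU'^T)+o(1),$$

uniformly in bounded $D_0$. The last trace is, up to $o(1)$, a product of site averages, and so concentrates. Choosing $D_0$ to be a sign matrix and using (15), we obtain

$$\frac1N\sum_i\mathbb E\big|\Xi^i_{ts}-\sigma^2\Sigma_{ts}\big|=o(1),\qquad \Xi^i_{ts}=\int_0^1\big(\nabla x_t(\xi)\nabla x_s(\xi^u)^T\big)_{ii}\,du.$$

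Formula (15) also gives $\mathbb E[(x_{i,s}-y_{i,s})\Psi(x_i)]=\sum_t\mathbb E[\Xi^i_{ts}\,\partial_t\Psi(x_i)]$. Gaussian interpolation then bounds $|\mathbb E\Psi(x_i)-\mathbb E\Psi(y_i+\sigma\zeta)|$ by

$$\tfrac12\sum_{t,s}\sup|\partial_t\partial_s\Psi|\;\mathbb E\big|\Xi^i_{ts}-\sigma^2\Sigma_{ts}\big|.$$

This proves (iii). In particular, $m_t$ is given by (10) up to $o(1)$. Another application of (6) and (15) gives

$$y_{t+1}=Jm_t,\qquad \Sigma_{t+1,s+1}=\delta_{ts}+\frac{g^2}N\sum_i\{F'(y_{i,t})F'(y_{i,s})\Sigma_{ts}+\sigma H_i\}+o(1).\tag{B1}$$

The same proof applies to two copies sharing part of their drive. The term $\delta_{ts}$ is then present only for shared drive.

Put $q_t=g^2\|m_{t-1}\|^2$. Call the evolution *tame* up to time $T$ if $g\|F'(y_t)\|\le r$ and $|q_t-1|\le1/2$ for $1\le t\le T$. For a tame evolution, (H) and induction in (B1) give

$$|\Sigma_{t,t-\tau}|\le C_0(C_1\sigma)^\tau.\tag{B2}$$

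From now on we omit $o(1)$ errors at fixed times.

### 2. Slow and fast deviations

Define

$$a_t=q_t-q,\qquad b_t=\Sigma_{tt}-\Sigma_\star(0),\qquad l_t=\max_{1\le\tau<t}|\Sigma_{t,t-\tau}-\Sigma_\star(\tau)|,$$

$$p_t=|b_t-\nu va_t|+l_t,\qquad e_t=|a_t|+p_t,\qquad d_t=\|m_{t-1}-m_{t-2}\|.$$

Measure the non-Gaussianity of the means by

$$n_t=\sup_{|\varphi'|,|\varphi''|\le1}\Big|\frac1N\sum_i\varphi(y_{i,t})-\mathbb E\varphi(\sqrt{q_t}Z)\Big|.$$

For a sequence $z$, let $z^\sharp_t=\max_{2\le s\le t}2^{s-t}|z_s|$. Set

$$f_t=n_t^\sharp+(d_t^\sharp)^2+4^{-t},\qquad \mathcal E_t=\sigma e_t^\sharp+(e_t^\sharp)^2+f_t/\sigma.$$

Finally, let $\mathcal G(a)=g^2\mathbb EM(\sqrt{q+a}\,Z)^2-q$, so that $\mathcal G(0)=0$ and $\mathcal G'(0)=\lambda$.

**Lemma 8.** A tame evolution satisfies

$$|a_{t+1}-a_t|\le C\{\sigma^2e_t^\sharp+a_t^2+f_t\},\tag{B3}$$

$$p_{t+1}\le\rho_0^2\,p_t+C\mathcal E_t,\tag{B4}$$

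$$a_{t+1}=\mathcal G(a_t)-k\sigma^2a_t+O(\sigma^2p_t^\sharp+\sigma^2\mathcal E_t+f_t).\tag{B5}$$

*Proof.* We first replace the vectors $y_s$ by the scalars $\sqrt{q_s}Z$, with one common $Z$. If $\Psi$ has first and second derivatives bounded by $B$, then

$$\Psi(z_1,\dots,z_4)=\Psi(0)+\sum_j\int_0^{z_j}\partial_j\Psi(u,u,u,u)\,du+O\big(B\max_{j,j'}|z_j-z_{j'}|^2\big).$$

Each integral is a test function for $n_s$, up to a factor $CB$. Also $\|y_s-y_{s-1}\|+|q_s-q_{s-1}|\le Cd_s$.

For the square of (10), $B=O(1)$. For (11) at lag $\tau$, (H) and (B2) give $B\le C\sigma^{-1}(C_1\sigma)^{(\tau-1)_+}$. The replacement therefore costs $O(f_t)$ in $a_{t+1}$, and $O(f_t/\sigma)$ in (B1). Lags that reach the starting time cost $O(4^{-t})$.

After the replacement, expand (10) about the stationary solution:

$$m_t-M(y_t)=\tfrac12\sigma^2\{F''(y_t)b_t-\kappa e^{-v}(b_t+b_{t-1})\}+\sigma^2\,O\big(l_t+\sigma e_t^\sharp+(e_t^\sharp)^2+\theta_t^2\big).\tag{B6}$$

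Together with (13), this gives (B3).

Now $\theta_s=O(|a_s-a_{s-1}|\,|Z|/\sigma)$. By (H), (B2) and (B3), the average of $\sigma H$ differs from its stationary value by $O(\mathcal E_t)$. Subtracting the stationary equation from (B1) gives

$$b_{t+1}=\rho_0^2b_t+\nu a_t+O(\mathcal E_t),\qquad l_{t+1}\le\rho_0^2l_t+C\mathcal E_t.$$

With (B3), this proves (B4).

For (B5), substitute $b_t,b_{t-1}=\nu va_t+O(p_t^\sharp+\mathcal E_t)$ into (B6), square $m_t$, and average. The coefficient of $\sigma^2a_t$ is $-k$, since $g_0^2\mathbb E[FF'']=1-\rho_0^2$. ∎

Thus the slow multiplier of the nonlinear network is close to $\lambda-k\sigma^2<1$, while that of its linear equivalent is $\lambda\ge1$.

### 3. Convergence from independent initial conditions

The recursion uses $J$ only through the products $Jm_t$, so the Gaussian conditioning argument of [14] applies. Orthonormalize the $m_t$ as they are produced, dropping any direction whose coefficient tends to zero. The images of the new directions under $J$ are independent Gaussian vectors. By induction, the joint empirical law of $y_0,\dots,y_t$ converges to a centered Gaussian law, with $\langle y_{s+1},y_{s'+1}\rangle=g^2\langle m_s,m_{s'}\rangle$.

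In this limit, $n_t=0$ and $\|y_t-y_{t-1}\|=gd_t$. The evolution is tame while $|a_t|\le2\sigma^{3/2}$. For centered jointly Gaussian $Y,Y'$ of equal variance, the Hermite expansion gives

$$\mathbb E\big(M(Y)-M(Y')\big)^2\le\mathbb EM'(Y)^2\;\mathbb E(Y-Y')^2.$$

Hence

$$d_{t+1}\le rd_t+C|a_t-a_{t-1}|+C\min\{\sigma^2,\ \sigma^2e_t^\sharp+\sigma d_t^\sharp\}.\tag{B7}$$

**The first steps.** Put $t_1=\lceil\log^2\sigma\rceil$. Since $\|m_t-F(y_t)\|\le C\sigma^2$, the increments of $a_t$ are $O(\sigma^2)$ up to time $t_1$. Thus

$$a_t=-\sigma^{3/2}\operatorname{sign}V''(1)+O(\sigma^2t_1).$$

Equation (B7) gives $d_t^\sharp\le C\sigma^2$ for $t_1/2\le t\le t_1$. Equations (B1) and (B2) give $|b_{t+1}|\le r^2|b_t|+C\sigma$ and $l_t\le C\sigma$, so $e_t^\sharp\le C\sigma$ on the same range. There $\mathcal E_t\le C\sigma^2$, and (B4) gives $p_{t_1}^\sharp\le C\sigma^2$.

**Later steps.** At $t=t_1$ we therefore have

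$$a_tV''(1)<0,\qquad |a_t|\le2\sigma^{3/2},\qquad a_t^\sharp\le2|a_t|,\qquad \max\{p_t^\sharp,d_t^\sharp,2^{-t}\}\le\sigma^{1/3}|a_t|.\tag{B8}$$

Whenever (B8) holds, $f_t\le C\sigma^{13/6}|a_t|$ and $\mathcal E_t\le C\sigma|a_t|$. The sign condition gives $\mathcal G(a_t)/a_t\le\lambda$. By (B5) and (13),

$$1-C\sigma^{3/2}\le a_{t+1}/a_t\le1-k\sigma^2/4.$$

Equations (B3), (B4) and (B7) then give (B8) at time $t+1$. Consequently $e_t$ and $d_t$ decay geometrically.

Choose $t_N\to\infty$ slowly, and put $m=M(y_{t_N})$. This is a regular solution, and $y=Jm$ has the stated empirical law. Moreover, $\|y_t-y\|\to0$ as $N\to\infty$ and then $t\to\infty$.

### 4. Local attraction

Put $u_t=y_t-y$. Call $X_0$ *good* if its evolution is tame up to time $T$ and

$$e_t+\|u_t\|\le\epsilon\qquad\text{for }T/2\le t\le T.$$

Let $W_t=\epsilon(1-k\sigma^2/4)^{t-T}$. We choose $\epsilon$ below, and require $T$ to be large enough that $W_{T/2}\ge1$. We claim that, from a good state,

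$$e_t+\|u_t\|\le\Lambda W_t\tag{B9}$$

for a constant $\Lambda$. For $t\le T$, this holds with $C_\sigma$ in place of $\Lambda$.

Apply Proposition 5 with $S=M'$. This changes $y$ and $m$ only by $o(1)$. Given $\Lambda$, choose $\alpha\le1/\Lambda$, and then $\epsilon\le\sqrt\gamma/\Lambda^2$ small enough that (B9) preserves tameness. Assume (B9) up to time $t\ge T$. We derive it at $t+1$ with a constant $C_\sigma$ independent of $\Lambda$, which closes the induction.

Write $u_s=\beta_sy+w_s$, where

$$\beta_s=\frac{g^2}q\langle m,m_{s-1}-m\rangle=\frac{a_s}{2q}+O\big(\|m_{s-1}-m\|^2\big).$$

Expanding (10) gives $m_s-m=Du_s+\varphi_s(y)+R_s$. Here $|\varphi_s|,|\varphi_s'|\le C_\sigma e_s^\sharp$, and coordinatewise

$$|R_s|\le C_\sigma\{\min(\varrho,\varrho^2)+e_s^\sharp\varrho\},\qquad \varrho=|u_s|+|u_{s-1}|.$$

By (7),

$$w_{s+1}=\tilde JDw_s+\tilde J\{\beta_sDy-\beta_{s+1}m+\varphi_s(y)+R_s\}.\tag{B10}$$

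The following four estimates hold for $T\le s\le t+1$.

1. Outside the $\gamma N$ largest coordinates of $\varrho$, the norm of $R_s$ is at most $C_\sigma\Lambda^2W_s^2/\sqrt\gamma\le C_\sigma W_s$, for $s\le t$. The rest of the braces in (B10) is a combination of elements of $\mathcal U$, with coefficients at most $C_\sigma\Lambda W_s$. Iterating from time $T$ and using (ii) and (iii) gives $[w_s]\le C_\sigma W_s$.

2. Expand the definition of $n_s$ about $y$, for $s\le t$. The first-order terms in $\beta_s$ and $a_s$ cancel, leaving $n_s\le[w_s]+C_\sigma\Lambda^2W_s^2$. Thus $f_s\le C_\sigma W_s$.

3. Let $a^*,p^*,e^*$ be the maxima of $|a_s|/W_s$, $p_s/W_s$ and $e_s/W_s$ over $s\le t+1$. Equation (B4) gives $p^*\le C\sigma e^*+C_\sigma$. Equation (B5) gives, for $s\le t$,
$$|a_{s+1}|\le(1-k\sigma^2/2)|a_s|+(C\sigma^3e^*+C_\sigma)W_s,$$
so $a^*\le C\sigma e^*+C_\sigma$. Since $C$ is independent of $\sigma$, we obtain $e^*\le C_\sigma$.

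4. By the first estimate and (iv), the restriction of $u_s$ to any $\gamma N$ sites has norm at most $C_\sigma W_s$. Hence $\|R_s\|\le C_\sigma W_s$ for $s\le t$. Equation (B10) now gives $\|w_s\|\le C_\sigma W_s$.

This proves (B9), and with it part (ii) of the proposition. By Sec. B3, the initial state is whp good for every sufficiently large $T$.

### 5. Good states renew

Start two copies from one good state. Give them the same drive up to time $T'$ and independent drives afterward. Let $P_{ss'}$ be their cross kernel at times $T'+s$ and $T'+s'$, scaled like $\Sigma$. It is bounded by $C_0$.

Once either time exceeds $T'$, the two-copy form of (B1) has no source term. By (H), each entry is then at most $r^2+C\sigma\le r$ times the largest of its four predecessors in modulus. Therefore

$$|P_{ss'}|\le C\,r^{\max(s,s')/2}.$$

Write $y_s(X)$ and $\Sigma_{ss'}(X)$ for the moments obtained by restarting from $X$. The law of total covariance gives

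$$\mathbb E\|y_s(X_{T'})-y_{T'+s}\|^2=\sigma^2P_{ss},\qquad \mathbb E\,\Sigma_{ss'}(X_{T'})=\Sigma_{T'+s,T'+s'}-P_{ss'}.$$

The restarted moments are Lipschitz in $X_{T'}$. Hence $\|y_s(X_{T'})-y\|$ and $\Sigma_{ss'}(X_{T'})$ concentrate exponentially in $N$.

Choose $T$ large and then $T'$ large, and use (B9). With probability at least $1-e^{-cN}$, the restarted means are within $C\sigma$ of $y$ for all $0\le s\le T$, which gives tameness. For $T/4\le s\le T$, the restarted means and kernels are as close to $y$ and $\Sigma_\star$ as we wish. By (10), $q_s$ is correspondingly close to $q$ for $s\ge T/2$. Thus $X_{T'}$ is good, proving (i). ∎

## References

[1] H. Sompolinsky, A. Crisanti, and H. J. Sommers, Chaos in random neural networks, Phys. Rev. Lett. **61**, 259 (1988).

[2] X. Shen and Y. Hu, Covariance spectrum in nonlinear recurrent neural networks, arXiv:2508.05288.

[3] D. G. Clark, Linear equivalence of nonlinear recurrent neural networks, arXiv:2604.23489, version dated November 9, 2026.

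[4] A. J. Wakhloo, preprint (2026), as described in Sec. VIII of [3].

[5] Y. Ahmadian, F. Fumarola, and K. D. Miller, Properties of networks with partially structured and partially random connectivity, Phys. Rev. E **91**, 012820 (2015).

[6] A. Nica and R. Speicher, *Lectures on the Combinatorics of Free Probability* (Cambridge University Press, 2006).

[7] I. Nourdin and G. Peccati, *Normal Approximations with Malliavin Calculus* (Cambridge University Press, 2012).

[8] T. Plefka, Convergence condition of the TAP equation for the infinite-ranged Ising spin glass model, J. Phys. A **15**, 1971 (1982).

[9] F. Mastrogiuseppe and S. Ostojic, Linking connectivity, dynamics, and computations in low-rank recurrent neural networks, Neuron **99**, 609 (2018).

[10] T. Tao, Outliers in the spectrum of iid matrices with bounded rank perturbations, Probab. Theory Relat. Fields **155**, 231 (2013).

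[11] B. Huang, Capacity threshold for the Ising perceptron, arXiv:2404.18902.

[12] M. Mézard and J. Sakellariou, Exact mean-field inference in asymmetric kinetic Ising systems, J. Stat. Mech. L07001 (2011).

[13] M. Arnese and K. Hu, Quantitative propagation of chaos and universality for asymmetric Langevin spin glass dynamics, arXiv:2604.05234.

[14] E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model, Commun. Math. Phys. **325**, 333 (2014).
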